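\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}

\title{A short proof of Cram\'er type moderate deviations\\
for stationary sequences of bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Fan's Cram\'er type moderate deviation
theorem for bounded adapted stationary sequences, under his
$\mathbf{L}^\infty$ conditions on the conditional means and variances of block
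sums. One explicit supermartingale replaces both the change of measure and the
martingale Berry--Esseen theorem behind the known proof. The resulting error
bound is slightly smaller than the original one.

\medskip
\noindent\textbf{R\'esum\'e.}
Nous donnons une preuve courte et autonome du th\'eor\`eme de d\'eviations
mod\'er\'ees de Fan pour les suites stationnaires born\'ees et adapt\'ees, sous
ses conditions $\mathbf{L}^\infty$ sur les moyennes et variances conditionnelles
des sommes par blocs. Une surmartingale explicite remplace le changement de
mesure et le th\'eor\`eme de Berry--Esseen pour les martingales.
\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\mathbf{Z}}$ be a centered, bounded, stationary sequence, and put
\[
S_n=\sum_{i=1}^nX_i,\qquad W_n=\frac{S_n}{\sqrt n},\qquad \sigma_n^2=\E W_n^2 .
\]
Write $\Phi$ for the standard normal distribution function, $\varphi=\Phi'$ and
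$\bPhi=1-\Phi$. A Cram\'er type moderate deviation theorem estimates the ratio
$\PP(W_n\ge x\sigma_n)/\bPhi(x)$ on a range of $x$ that grows with $n$.

Wu and Zhao \cite{WZ08} and Cuny and Merlev\`ede \cite{CM14} obtained such
theorems on logarithmic ranges under $\mathbf{L}^p$ conditions. For bounded
sequences, Dedecker et al.\ \cite{DMPU09} proved the moderate deviation
principle under $\mathbf{L}^\infty$ conditions on conditional moments, and Fan
\cite[Theorem 2.1]{F19} bounded the ratio explicitly in terms of these moments.
Later work treats self-normalized sums \cite{FGLS20} and gives optimal errors
for weakly dependent functions of i.i.d.\ variables \cite{J26}.

The subject of this note is the proof of Fan's theorem. The argument in
\cite{F19} approximates $S_n$ by a martingale of block sums and then quotes two
results: the exponential inequality of Peligrad, Utev and Wu \cite{PUW07}, and
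the Cram\'er expansion for martingales of Fan, Grama and Liu \cite{FGL13} (see
also \cite{GH00,FS22}). Most of the work lies in the second. It requires a
conjugate measure, estimates of the drift and cumulant processes, a
Berry--Esseen theorem of Bolthausen's type \cite{B82} under the conjugate
measure, and separate arguments for the upper and lower bounds. Fang, Koike and
Su \cite{FKS26} recently reached martingale moderate deviations through
Wasserstein distances. Their Theorem 3.2 holds in any dimension, but it has an
extra logarithm in the cubic term and a shorter range than is needed here.

Our approach keeps the blocks but rescales the martingale differences so that
their conditional variances are constant. We then consider
\[
u(t,y)=\Phi\Big(z+\frac{az^2}{\sqrt t}\Big),\qquad
z=\frac{y+2a\ln(t/\tau)}{\sqrt t}.
\]
Here $y$ is the position of the martingale relative to a fixed level, $t-\tau$ is
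its remaining variance, and $a$ is a multiple of the bound on its jumps. For
$a=0$ this function solves the heat equation. The two correction terms make it
a supersolution with enough room to absorb the Taylor remainder pointwise, so
that $u$, suitably stopped, is a supermartingale. Optional stopping gives an
upper bound for the tail at every real level, and the lower bound follows by
changing signs. We use no change of measure, no smoothing inequality and no
earlier normal approximation theorem. Beyond calculus and basic martingale
theory, we quote only the Azuma--Hoeffding inequality and the usual bound on
Mills' ratio.

Several ideas are borrowed. The block decomposition is that of
\cite{DMPU09,F19}. Following $\Phi(y/\sqrt t)$ along a martingale is
Lindeberg's method as used in \cite{B82}, and Ramdas and Martinez-Taboada
\cite{RM26} turn this function into a supermartingale by an additive
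correction. Comparison of a discrete scheme with solutions or supersolutions of a
parabolic equation is a standard device; see for example \cite{K18,KKW19}. A
quadratic correction of a normal quantile is familiar from quantile coupling
\cite{MZ12}. Lemma \ref{lem:drift} is a non-maximal case of the inequality in
\cite{PUW07}, which we prove by the dyadic method of \cite{PU05,PUW07}. Bounds
shaped like Theorem \ref{th:shift} go back to Zaitsev \cite{Z87} for independent
summands, and our way of converting them into relative errors is that of Fang
and Koike \cite{FK23}. What we have not found elsewhere is the function $u$ and
its use in Lemmas \ref{lem:step} and \ref{lem:mart}.

Section \ref{sec2} contains the statements, Section \ref{sec3} an application,
and Section \ref{sec4} all the proofs.

\section{Main results}\label{sec2}

The setting is that of \cite{F19}. Let $T$ be a bijective, bimeasurable,
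measure preserving map of $(\Omega,\F,\PP)$. Let $\F_0$ be a sub-$\sigma$-field
with $\F_0\subseteq T^{-1}(\F_0)$, and put $\F_i=T^{-i}(\F_0)$. Throughout,
$X_0$ is centered, bounded and $\F_0$-measurable, $X_i=X_0\circ T^i$, and
$\sigma_n>0$. For an integer $1\le m\le n$, set
\begin{gather*}
\eps_m=\frac{m\|X_0\|_\infty}{\sqrt n\,\sigma_n},\qquad
\gamma_m=\frac1{\sqrt m\,\sigma_n}\sum_{j=1}^\infty j^{-3/2}
 \big\|\E[S_{mj}|\F_0]\big\|_\infty,\\
\delta_m^2=\frac{\|\E[S_m|\F_0]\|_\infty^2}{m\sigma_n^2}
 +\Big\|\frac{\E[S_m^2|\F_0]}{m\sigma_n^2}-1\Big\|_\infty,\qquad
\rho_m=\gamma_m+\delta_m^2+\frac mn .
\end{gather*}
The letter $C$ denotes a positive absolute constant that may change from line to
line, and $0\,|\ln0|=0$.

\begin{theorem}\label{th:main}
There is an absolute constant $\alpha>0$ with the following property. If
$\eps_m\le\frac14$ and $\rho_m\le\frac1{100}$, then for all
$0\le x\le\alpha\eps_m^{-1}$,
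\begin{equation}\label{eq:main}
\Big|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\Big|\le
C\Big(x^3\eps_m+x^2\rho_m+(1+x)\big(\eps_m|\ln\eps_m|
+\rho_m\sqrt{|\ln\rho_m|}\big)\Big).
\end{equation}
The same bound holds for $\PP(W_n\le-x\sigma_n)/\Phi(-x)$.
\end{theorem}

This contains Fan's theorem.

\begin{corollary}[Theorem 2.1 of \cite{F19}]\label{co:fan}
There is an absolute constant $\alpha_0>0$ with the following property. If
$\eps_m\le\frac14$, $\gamma_m\le e^{-80^2}$ and
$\delta_m^2+\frac mn\le\alpha_0$, then for all $0\le x\le\alpha_0\eps_m^{-1}$,
\begin{align*}
\Big|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\Big|\le
C\Big(&x^3\eps_m+x^2\big(\delta_m^2+\tfrac mn+\gamma_m|\ln\gamma_m|\big)\\
&+(1+x)\big(\eps_m|\ln\eps_m|+\gamma_m|\ln\gamma_m|+\delta_m+\sqrt{m/n}\big)\Big).
\end{align*}
Hence, as $\eps_m$, $\gamma_m$, $\delta_m$ and $m/n$ tend to $0$, the ratio tends
to $1$ uniformly for
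\[
0\le x=o\big(\min\{\eps_m^{-1/3},\ \delta_m^{-1},\ (n/m)^{1/2},\
(\gamma_m|\ln\gamma_m|)^{-1/2}\}\big).
\]
Both assertions also hold for $\PP(W_n\le-x\sigma_n)/\Phi(-x)$.
\end{corollary}

\begin{remark}
We compare these statements with the earlier ones.
\begin{enumerate}
\item Bound \eqref{eq:main} has no factor $|\ln\gamma_m|$ in the coefficient of
$x^2$. In the last term, $\delta_m$ is improved to
$\delta_m^2\sqrt{|\ln\delta_m|}$.
\item That the four parameters tend to $0$ is left implicit in \cite{F19}, where
the asymptotic assertion is likewise read off from the inequality.
\item We do not reprove the martingale theorem of \cite{FGL13} in its full
generality. The quantity $\delta_m$ controls the conditional variance of each
block, so bounded differences with constant conditional variances suffice.
\end{enumerate}
\end{remark}

We deduce Theorem \ref{th:main} from a comparison with shifted normal tails,
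valid on the whole line.

\begin{theorem}\label{th:shift}
Assume $\eps_m\le\frac14$ and $\rho_m\le\frac1{100}$. For all $p\ge1$ and
$x\in\mathbf{R}$,
\begin{equation}\label{eq:shift}
\bPhi(x+\Delta)-4e^{-p}\le\PP(W_n\ge x\sigma_n)\le\bPhi(x-\Delta)+4e^{-p},
\end{equation}
where $\Delta=C_0\eps_m(p+|\ln\eps_m|)+43\rho_m\sqrt p$ and $C_0$ is an absolute
constant.
\end{theorem}

\section{Applications}\label{sec3}

The smaller coefficient of $x^2$ widens one of the ranges in \cite{F19}. Define
\[
\theta_j=\sup_{i\ge j}\big\|\E[X_i|\F_0]\big\|_\infty
+\sup_{i,l\ge j}\big\|\E[X_iX_l|\F_0]-\E[X_iX_l]\big\|_\infty .
\]

\begin{proposition}\label{pr:app}
If $\theta_j=O(j^{-3/2})$ and $\sigma_n^2\to\sigma^2>0$, then
$\PP(W_n\ge x\sigma_n)/\bPhi(x)\to1$ uniformly for $0\le x=o(n^{1/14})$.
\end{proposition}

Under these assumptions the range in \cite{F19} is $o(n^{1/14}/\sqrt{\ln n})$.
Section 3 of that paper estimates $\theta_j$ for $\phi$-mixing sequences, for
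functions of them, and for contracting Markov chains.

\section{Proofs of Theorems and Corollaries}\label{sec4}

We write $\eps,\gamma,\delta,\rho$ for $\eps_m,\gamma_m,\delta_m,\rho_m$, and
$W=W_n/\sigma_n$. These four parameters do not change when $X_0$ is replaced by
$-X_0$, so statements about the lower tail need no separate proof.

\subsection{Preliminary lemmas}

In Lemmas \ref{lem:bern} and \ref{lem:mart}, $\xi_1,\dots,\xi_k$ are martingale
differences for a filtration $(\G_i)_{0\le i\le k}$, they satisfy
$|\xi_i|\le\beta$ for a constant $\beta>0$, and $M_i=\xi_1+\dots+\xi_i$. We begin
with a standard form of the Bernstein--Freedman inequality \cite{Fr75}.

\begin{lemma}\label{lem:bern}
If $\sum_i\E[\xi_i^2|\G_{i-1}]\le v$ for a constant $v$, then for all $p>0$,
\[
\PP\big(M_k\ge2\sqrt{vp}+\beta p\,\big|\,\G_0\big)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
Let $1/\lambda=\sqrt{v/p}+\beta$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the
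sequence $\exp\{\lambda M_i-\lambda^2\sum_{j\le i}\E[\xi_j^2|\G_{j-1}]\}$ is a
supermartingale. Thus $\PP(M_k\ge\lambda v+p/\lambda\,|\,\G_0)\le e^{-p}$, and
$\lambda v+p/\lambda\le2\sqrt{vp}+\beta p$.
\end{proof}

The next lemma is the heart of the proof. Given $\beta>0$ and $L\ge2$, put
$a=16\beta$ and $\tau=(16aL)^2$. For $t\ge\tau$ and $y\in\mathbf{R}$, define
\begin{equation}\label{eq:u}
z=z(t,y)=\frac{y+2a\ln(t/\tau)}{\sqrt t},\qquad
u(t,y)=\Phi\Big(z+\frac{az^2}{\sqrt t}\Big).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\xi$ be a random variable with $|\xi|\le\beta$, $\E\xi=0$ and $\E\xi^2=h$.
If $t_*-h\ge\tau$ and $|z(t_*,y_*)|\le L$, then
\[
\E\,u(t_*-h,\,y_*+\xi)\le u(t_*,y_*).
\]
\end{lemma}

\begin{proof}
Let $t\in[t_*-h,t_*]$ and $y\in I=[y_*-\beta,y_*+\beta]$. As $h\le\beta^2\le\tau$,
we have $t_*/t\le2$, and so
\[
|z|\le\sqrt2\,L+\frac{\beta+2a\ln2}{\sqrt\tau}\le2L .
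\]
Put $\kappa=a/\sqrt t$, $\psi=z+\kappa z^2$ and $\psi'=1+2\kappa z$. Then
$|\kappa z|\le\frac18$, $|\psi|\le\frac98|z|$ and $|\psi'|\le\frac54$.
Differentiation gives
\begin{align*}
u_t&=t^{-1}\varphi(\psi)\big[(2\kappa-\tfrac12z)\psi'-\tfrac12\kappa z^2\big],\\
u_{yy}&=t^{-1}\varphi(\psi)\big[2\kappa-\psi\,(\psi')^2\big],\\
u_{yyy}&=t^{-3/2}\varphi(\psi)\big[(\psi^2-1)(\psi')^3-6\kappa\psi\psi'\big].
\end{align*}
With $w=t^{-3/2}(1+z^2)\varphi(\psi)$, it follows that $|u_{yyy}|\le4w$ and
\[
u_t-\tfrac12u_{yy}
=at^{-3/2}\varphi(\psi)\big[(1+z^2)(1+4\kappa z)+2\kappa^2z^4\big]
\ge\tfrac12aw=8\beta w .
\]
Moreover,
$|\partial_y\ln w|\le(1+|\psi\psi'|)/\sqrt t\le4L/\sqrt\tau=1/(64\beta)$, so
$w(t,\cdot)$ varies on $I$ by a factor of at most $2$. By the mean value
theorem, for all $y,y'\in I$,
\begin{equation}\label{eq:robust}
\tfrac12u_{yy}(t,y')\le\tfrac12u_{yy}(t,y)+8\beta w(t,y)\le u_t(t,y).
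\end{equation}

Now let $g(s)=\E\,u(t_*-sh,\,y_*+\sqrt s\,\xi)$, which is continuous on $[0,1]$.
For $0<s<1$ and $t=t_*-sh$, we use $\E\xi=0$ and then \eqref{eq:robust} to get
\begin{align*}
g'(s)&=\E\Big[\frac{\xi}{2\sqrt s}\big(u_y(t,y_*+\sqrt s\,\xi)-u_y(t,y_*)\big)\Big]
-h\,\E\,u_t(t,y_*+\sqrt s\,\xi)\\
&\le h\Big(\tfrac12\max_Iu_{yy}(t,\cdot)-\min_Iu_t(t,\cdot)\Big)\le0 .
\end{align*}
Hence $g(1)\le g(0)$.
\end{proof}

\begin{lemma}\label{lem:mart}
If $\E[\xi_i^2|\G_{i-1}]=1/k$ for every $i$, then for all $p\ge1$ and
$x\in\mathbf{R}$,
\[
\PP\big(M_k\ge x+C_1\beta(p+|\ln\beta|)\big)\le\bPhi(x)+2e^{-p},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Take $L=2\sqrt p$ in \eqref{eq:u}. Then $\bPhi(L)\le e^{-p}$ and
$L\sqrt\tau=16aL^2\ge\beta p$. Put $d=2L\sqrt\tau+2a\ln(1+1/\tau)$. Since
$d+aL^2\le C_1\beta(p+|\ln\beta|)$, it is enough to prove
\begin{equation}\label{eq:goal}
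\PP(M_k\ge s+d)\le\bPhi(s-aL^2)+2e^{-p},\qquad s\in\mathbf{R},
\end{equation}
and to take $s=x+aL^2$. For $s\le-L$ the right-hand side is at least $1$, and for
$s\ge L$ Lemma \ref{lem:bern} applies with $v=1$. So let $|s|<L$, and define
\[
t_i=\tau+1-\frac ik,\quad b=s\sqrt{t_0}+2a\ln\frac{t_0}\tau,\quad
Z_i=z(t_i,M_i-b),\quad U_i=u(t_i,M_i-b).
\]
Then $Z_0=-s$ and $U_0\le\bPhi(s-aL^2)$. Also $b+L\sqrt\tau\le s+d$, so the event
in \eqref{eq:goal} is contained in
\[
A=\{M_k\ge b+L\sqrt\tau\}=\{Z_k\ge L\}.
\]
Let $\nu$ be the first $i$ with $|Z_i|\ge L$, and let $\nu=k$ if there is none.
On $A$, either $Z_\nu\ge L$ or $Z_\nu\le-L$.

Lemma \ref{lem:step}, applied to the conditional law of $\xi_i$ given $\G_{i-1}$,
shows that $(U_{i\wedge\nu})$ is a supermartingale. It is nonnegative, and
$U_\nu\ge\Phi(L)\ge1-e^{-p}$ when $Z_\nu\ge L$. Therefore
\[
\PP(Z_\nu\ge L)\le\E U_\nu+e^{-p}\le\bPhi(s-aL^2)+e^{-p}.
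\]
On the event $\{\nu=i,\ Z_i\le-L\}\in\G_i$ we have $M_i\le b-L\sqrt{t_i}$, so $A$
forces $M_k-M_i\ge2\sqrt{t_ip}+\beta p$. By Lemma \ref{lem:bern} with $v=t_i$,
this has conditional probability at most $e^{-p}$ given $\G_i$. Summing over $i$
gives $\PP(A,\ Z_\nu\le-L)\le e^{-p}$, and \eqref{eq:goal} follows.
\end{proof}

We return to the stationary sequence. From here on, $k=\lfloor n/m\rfloor$,
$\G_i=\F_{im}$, and
\[
Y_i=\frac{S_{im}-S_{(i-1)m}}{\sqrt n\,\sigma_n}\quad(i\ge1),\qquad
R=\sum_{i=1}^k\E[Y_i|\G_{i-1}].
\]
Call a random variable $V$ \emph{$r$-subgaussian} if
$\E e^{\lambda V}\le e^{\lambda^2r^2/2}$ for all real $\lambda$. In that case
$\PP(V>r\sqrt{2p})\le e^{-p}$. By H\"older's inequality, the sum of an
$r$-subgaussian and an $r'$-subgaussian variable is $(r+r')$-subgaussian. The
Azuma--Hoeffding inequality \cite{H63} states that a sum of $l$ martingale
differences, each confined to a predictable interval of length $2r$, is
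$r\sqrt l$-subgaussian.

\begin{lemma}\label{lem:drift}
If $\gamma<\infty$, then $R$ is $30\gamma$-subgaussian. In particular,
$\PP(R>43\gamma\sqrt p)\le e^{-p}$ for all $p>0$.
\end{lemma}

\begin{proof}
Let $c_j=\|\E[Y_1+\dots+Y_j|\G_0]\|_\infty$ and $c_N^*=\max_{j\le N}c_j$, where $N$
runs through $1,2,4,\dots$ By stationarity, $c_j\le c_{j+l}+c_l$. Averaging over
$N<l\le2N$ gives $c_N^*\le\frac2N\sum_{N<l\le3N}c_l$. Each $l$ lies in at most two
of the intervals $(N,3N]$, so
\begin{equation}\label{eq:dyadic}
\sum_NN^{-1/2}c_N^*\le4\cdot3^{3/2}\sum_{l\ge1}l^{-3/2}c_l
\le21\gamma\sqrt{m/n}\le\frac{21\gamma}{\sqrt k}.
\end{equation}
Define
\[
V_{N,j}=\E\Big[\sum_{jN<i\le\min\{(j+1)N,k\}}Y_i\,\Big|\,\G_{jN}\Big],\qquad
R_N=\sum_{0\le j<k/N}V_{N,j}.
\]
Then $|V_{N,j}|\le c_N^*$, $R_1=R$, and
\[
R_N-R_{2N}=\sum_{j\text{ odd},\ j<k/N}\big(V_{N,j}-\E[V_{N,j}|\G_{(j-1)N}]\big).
\]
This is a sum of at most $k/N$ martingale differences, so it is
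$c_N^*\sqrt{k/N}$-subgaussian. For the first $N\ge k$, the variable
$R_N=V_{N,0}$ is centered and bounded by $c_N^*$. As $N<2k$, it is
$c_N^*\sqrt{2k/N}$-subgaussian. These pieces add up to $R$, and by
\eqref{eq:dyadic} their parameters add up to at most $21\sqrt2\,\gamma\le30\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:shift}}

Let $D_i=Y_i-\E[Y_i|\G_{i-1}]$, $v_i=\E[D_i^2|\G_{i-1}]$ and
$\iota=\delta^2+m/n\le\frac1{100}$. Then $|D_i|\le2\eps$. By stationarity,
$|nv_i/m-1|\le\delta^2$. Since $1-m/n\le km/n\le1$, we obtain
$|\sqrt{kv_i}-1|\le|kv_i-1|\le\iota$. The martingale differences
$\xi_i=D_i/\sqrt{kv_i}$ therefore satisfy the assumptions of Lemma
\ref{lem:mart} with $\beta=3\eps$. Write
\[
W=M_k+\sum_{i=1}^k\big(\sqrt{kv_i}-1\big)\xi_i+R+\frac{S_n-S_{km}}{\sqrt n\,\sigma_n}.
\]
The second term is a sum of martingale differences bounded by $\eps$, whose
conditional variances add up to at most $\iota^2$. By Lemma \ref{lem:bern}, it
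exceeds $2\iota\sqrt p+\eps p$ with probability at most $e^{-p}$. The last term
is at most $\eps$. Applying Lemma \ref{lem:mart} to $M_k$ and Lemma
\ref{lem:drift} to $R$, we find, with $C_0=3C_1+2$,
\begin{equation}\label{eq:oneside}
\PP(W\ge s+\Delta)\le\bPhi(s)+4e^{-p},\qquad s\in\mathbf{R}.
\end{equation}
The choice $s=x-\Delta$ gives the upper bound in \eqref{eq:shift}. For the lower
bound, apply \eqref{eq:oneside} to $-W$ with $s=-x-\Delta$ and take complements.
\qed

\subsection{Proof of Theorem \ref{th:main}}

Let $x\ge0$ and $\eta=\eps+\rho\le0.26$. We use Theorem \ref{th:shift} with
\[
p=4(1+x)^2+4|\ln\eta| .
\]
Since $|\ln\eta|\le\min\{|\ln\eps|,|\ln\rho|\}$, we have
\begin{equation}\label{eq:Delta}
\Delta\le C\big(x^2\eps+x\rho+\eps|\ln\eps|+\rho\sqrt{|\ln\rho|}\big)
\end{equation}
and
\[
\Delta/\sqrt p\le C_0\eps\big(2+2x+2\sqrt{|\ln\eps|}+|\ln\eps|\big)+0.43 .
\]
Hence there is an absolute constant $\eps_*\in(0,\frac14)$ such that
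$\Delta\le\sqrt p/2$ whenever $\eps\le\eps_*$ and $x\eps\le\eps_*$.

Suppose first that these two inequalities hold. Then $x+\Delta+1\le\sqrt p$, so
$\bPhi(x+\Delta)\ge\varphi(x+\Delta+1)\ge\varphi(\sqrt p)$ and
\[
\frac{4e^{-p}}{\bPhi(x+\Delta)}\le4\sqrt{2\pi}\,e^{-p/2}
\le4\sqrt{2\pi}\,e^{-2}\eta^2\le\eta .
\]
Thus \eqref{eq:shift} yields
\[
(1-\eta)\bPhi(x+\Delta)\le\PP(W\ge x)\le(1+\eta)\bPhi(x-\Delta).
\]
The Mills' ratio bound $\varphi(s)/\bPhi(s)\le1+|s|$, valid for all real $s$,
controls the derivative of $\ln\bPhi$ and gives
\[
\Big|\ln\frac{\PP(W\ge x)}{\bPhi(x)}\Big|\le2\eta+(1+x+\Delta)\Delta .
\]
By \eqref{eq:Delta} and $x\eps\le1$, we have $1+x+\Delta\le C(1+x)$. Using
\eqref{eq:Delta} once more, together with $x^2\le1+x^3$ and $x\le1+x^2$, we obtain
\eqref{eq:main}.

It remains to treat $\eps_*<\eps\le\frac14$. Here $\eps|\ln\eps|\ge\eps_*$, so it
suffices to bound the left-hand side of \eqref{eq:main} by an absolute constant.
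Applying \eqref{eq:oneside} to $\pm W$ with $s=\sqrt{2p}$ gives
$\PP(|W|\ge Cp)\le10e^{-p}$ for every $p\ge1$. Hence $\E W^4\le K$ for an
absolute constant $K\ge1$. Put $c=1/(4\sqrt K)$. By H\"older's inequality,
$1=\E W^2\le(\E|W|)^{2/3}K^{1/3}$. Since $\E W=0$, the Cauchy--Schwarz
inequality then gives
\[
2c\le\tfrac12\E|W|=\E W^+\le c+\PP(W\ge c)^{1/2}.
\]
So $\PP(W\ge c)\ge c^2$, and for $0\le x\le c$ the ratio $\PP(W\ge x)/\bPhi(x)$
lies between $c^2$ and $1/\bPhi(c)$.

With $\alpha=c\,\eps_*$, the condition $x\le\alpha/\eps$ implies $x\eps\le\eps_*$
in the first case and $x\le c$ in the second. This proves the theorem. \qed

\subsection{Proof of Corollary \ref{co:fan}}

Take $\alpha_0=\min\{\alpha,1/200\}$, so that $\rho\le1/100$. With
$\iota=\delta^2+m/n$, we have $\rho=\gamma+\iota\le\gamma|\ln\gamma|+\iota$ and
\[
\rho\sqrt{|\ln\rho|}\le\gamma|\ln\gamma|+\iota\sqrt{|\ln\iota|}
\le\gamma|\ln\gamma|+\sqrt\iota\le\gamma|\ln\gamma|+\delta+\sqrt{m/n}.
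\]
Inserting these bounds in \eqref{eq:main} gives the inequality. In the stated
asymptotic range, each term on its right-hand side tends to $0$. \qed

\subsection{Proof of Proposition \ref{pr:app}}

Since $\sum_j\theta_j<\infty$, the norms $\|\E[S_j|\F_0]\|_\infty$ are bounded, and
$\gamma=O(m^{-1/2})$. For $1\le i\le j$,
\[
\big\|\E[X_iX_j|\F_0]-\E[X_iX_j]\big\|_\infty
\le\min\{\theta_i,\ 2\|X_0\|_\infty\theta_{j-i}\}=O(j^{-3/2}),
\]
so $\|m^{-1}\E[S_m^2|\F_0]-\sigma_m^2\|_\infty=O(m^{-1/2})$. Also
$\E[X_0X_j]=O(j^{-3/2})$, which gives $\sigma_l^2=\sigma^2+O(l^{-1/2})$. Hence
$\delta^2=O(m^{-1/2})$. For $m=\lfloor n^{2/7}\rfloor$ we get $\eps=O(n^{-3/14})$
and $\rho=O(n^{-1/7})$, and the right-hand side of \eqref{eq:main} tends to $0$
when $x=o(n^{1/14})$. \qed

\end{document}
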